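\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Reciprocal Probabilities Simplify Delightful Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delightful Policy Gradient (DG) weights each action by a sigmoid of its advantage times its surprisal.
The main theorem of Mei and Osband (2026) says that its exponentiated update reaches the optimal policy of a tabular MDP at an asymptotic $O(1/t)$ rate.
We prove this theorem in about a page, from one inequality: if an action has advantage $U\le0$, a step of size $\alpha$ raises the reciprocal of its probability by at least $\alpha|U|/2$.
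This inequality gives both optimality of the limit and the rate, for bandits and MDPs, at zero and finite temperature.
The proof involves no analysis of corners.
It allows any step size and needs no reachability assumption, and the rate holds even when the optimal policy is not unique.
A separate first-order expansion recovers the sector bounds and the escape time of the same paper, the latter without its logarithmic factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of reinforcement learning runs on policy gradient~\citep{sutton1999}.
With exact gradients and tabular softmax policies, the method finds an optimal policy~\citep{agarwal2021} and its error is $O(1/t)$~\citep{mei2020}, although it may first stall for an exponentially long time~\citep{li2023}.
The \emph{Delightful Policy Gradient} (DG) of \citet{osband2026} gates the update so that rare failures count for little and rare successes count almost in full.
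\citet{meiosband2026} bound the time DG spends near a sub-optimal corner of the simplex, and use their study of corners to argue that it converges globally at rate $O(1/t)$.
Does the global theorem need the corners at all?

It does not.
The gate is at least one half on actions of positive advantage and at most one half on actions of negative advantage.
A bad action lowers the baseline, which hands the other actions a surplus of advantage, and the gate keeps at least half of that surplus.
So a bad action loses probability through normalization even when its own term is switched off.
Measured by the \emph{reciprocal} of the probability, this loss is at least a fixed amount per step.

We develop this observation in three parts.
First, a two-armed example shows why reciprocals are the right coordinate, and separates the two updates that \citet{meiosband2026} call DG (Section~\ref{sec:illustration}).
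Second, one expansion gives their local results at all temperatures together (Theorem~\ref{thm:escape}).
Third, and independently of the local results, we prove their main theorem: global convergence in finite MDPs at rate $O(1/t)$ (Theorem~\ref{thm:main}).
The entire proof of that theorem is in Appendices~\ref{app:step} and~\ref{app:main}.

\paragraph{Relation to prior work.}
The theorems that we reprove are due to \citet{meiosband2026}, and theirs is the only earlier argument we know.
From it we keep the sign argument for monotone improvement, the insight that arms better than the corner arm assist escape, and the contradiction drawn from an action whose advantage stays positive.
Sorting actions by the sign of their limiting advantage follows \citet{agarwal2021} and \citet{laroche2021}, and \citet{liu2024} use state-wise improvement to treat arbitrary step sizes.
\citet{khodadadian2021} obtain a rate for natural policy gradient from the probability of sub-optimal actions.
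The nearest general framework is the $\phi$-update of \citet{li2025}, which rescales probabilities by a fixed function of the advantage and converges linearly under their hypotheses.
The DG factor also depends on the probability, and linear convergence fails for it (Section~\ref{sec:illustration}).
Telescoping the reciprocal of the \emph{value error} is a standard device, used by both \citet{mei2020} and \citet{meiosband2026}.
What we add is a reciprocal inequality for each \emph{action}.
It is available before convergence is known, so it can prove convergence as well as the rate.

\section{Settings and Algorithms}
\label{sec:settings}

Take an MDP with finitely many states, $K\ge2$ actions, transition kernel $P$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in[0,1)$.
Write $V^\pi$ for the value function of a policy $\pi$, and $V^*(s):=\sup_\pi V^\pi(s)$.
For any function $v$ of the state, let
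\[
U^v(s,a):=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,v(s')-v(s).
\]
The $v$ terms telescope in expectation along a trajectory, which gives the performance difference identity~\citep{kakade2002}:
\begin{equation}
\label{eq:pdl}
V^\pi(s)-v(s)=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^k\sum_a\pi(a|s_k)\,U^v(s_k,a)\;\Big|\;s_0=s\Big].
\end{equation}
The \emph{advantage} of $\pi$ is $U:=U^{V^\pi}$.
It is centered: $\sum_a\pi(a|s)U(s,a)=0$.
We put $U^*:=U^{V^*}$ and call $a$ \emph{sub-optimal} at $s$ if $U^*(s,a)<0$.
We omit the state when it is fixed.

A \emph{$K$-armed bandit} is the case of one state and $\gamma=0$.
In statements specific to bandits we assume, with \citet{meiosband2026}, that $r(1)>\dots>r(K)$, and we write $\Delta_{ab}:=r(a)-r(b)$ and $\Delta:=\Delta_{12}$.

\paragraph{The gate.}
Policies have the softmax form $\pi(a|s)\propto e^{\theta(s,a)}$ with finite logits.
Let $\ell(a):=-\log\pi(a)>0$ be the surprisal and $\sigma(x):=1/(1+e^{-x})$.
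At temperature $\eta>0$ the gate is $w(a):=\sigma(U(a)\ell(a)/\eta)$.
At $\eta=0$ it is $w(a):=\mathbf 1\{U(a)>0\}$, and the method is called the \emph{enlightened gradient} (EG).
In both cases $w\in[\frac12,1]$ when $U>0$, and $w\in[0,\frac12]$ when $U<0$.
The gated advantage $g:=wU$ therefore satisfies
\begin{equation}
\label{eq:gate}
\tfrac12\,U(a)\;\le\;g(a)\;\le\;[U(a)]_+ ,
\end{equation}
where $[x]_+:=\max(x,0)$.
The main proof uses nothing else about the gate.

\paragraph{The updates.}
With step size $\alpha>0$ and $S:=\sum_b\pi(b)g(b)$, there are two ways to update each state:
\begin{align}
\text{exponentiated step:}\quad&\theta'(a)=\theta(a)+\alpha\,g(a),\label{eq:exp}\\
\text{gradient step:}\quad&\theta'(a)=\theta(a)+\alpha\,\pi(a)\big(g(a)-S\big).\label{eq:grad}
\end{align}
The first can be written $\pi'(a)=\pi(a)e^{\alpha g(a)}/Z$, where $Z:=\sum_b\pi(b)e^{\alpha g(b)}$.
\citet{meiosband2026} use~\eqref{eq:exp} for global convergence and rates (their Lemma~5, Theorem~5 and Appendix~D).
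Their Algorithm~2 is~\eqref{eq:grad}, and their local theorems concern its flow $\dot\theta(a)=\pi(a)(g(a)-S)$.
We prove each result for the same dynamics.

\section{Illustration in Two-Armed Bandits}
\label{sec:illustration}

Let $K=2$, $p:=\pi(2)$ and $z:=\theta(1)-\theta(2)$.
The value error is $\Delta p$, and
\[
D:=g(1)-g(2)=\Delta\big(w(1)\,p+w(2)(1-p)\big)\ge\Delta p/2 .
\]
The exponentiated step adds $\alpha D$ to $z$, and the gradient step adds $2\alpha p(1-p)D$.
Either way $z_t$ increases and cannot have a finite limit, so $p_t\to0$.
Moreover $w(2)=0$ for EG and $w(2)\le p^{\Delta(1-p)/\eta}$ for $\eta>0$, so $D_t\to0$.
Since $1/p=1+e^z$,
\begin{equation}
\label{eq:two}
\frac1{p_{t+1}}-\frac1{p_t}=\frac{1-p_t}{p_t}\big(e^{z_{t+1}-z_t}-1\big)\sim\frac{z_{t+1}-z_t}{p_t}.
\end{equation}

\paragraph{Observations for the exponentiated step.}
For EG, the increment~\eqref{eq:two} tends to $\alpha\Delta$.
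For $0<\eta<\Delta$ we have $w(1)\to\frac12$ and $w(2)=o(p)$, so it tends to $\alpha\Delta/2$, and the error is asymptotic to $2/(\alpha t)$.
In both cases $1/p_t$ grows linearly.

\paragraph{Observations for the gradient step.}
Here~\eqref{eq:two} is asymptotic to $2\alpha D_t$, which tends to zero.
Hence $tp_t\to\infty$ for every $\eta\in[0,\infty)$.
The $O(1/t)$ theorem is thus a statement about~\eqref{eq:exp}, and it would be false for~\eqref{eq:grad}.

\section{Corner Escape}
\label{sec:corner}

This section treats the bandit flow $\dot\theta(a)=\pi(a)(g(a)-S)$ at a fixed temperature $\eta\in[0,\infty)$.
Fix an arm $j\ne1$ and put $\varepsilon:=1-\pi(j)$.
Complete proofs for this section and the next are in Appendix~\ref{app:proofs}.

\subsection{Logit-Gap Expansion}

To first order in $\varepsilon$, the flow does not depend on the temperature.

\begin{lemma}[Logit-gap expansion]
\label{lem:expansion}
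For each $a\ne j$, uniformly over softmax policies as $\varepsilon\to0$,
\[
\dot\theta(a)-\dot\theta(j)=\pi(a)[\Delta_{aj}]_++\sum_{i\ne j}\pi(i)[\Delta_{ij}]_++o(\varepsilon).
\]
\end{lemma}

\subsection{Sector Bounds and Escape Time}

All the leading terms are non-negative, so we need only keep the one with $i=1$.

\begin{theorem}[Corner escape at every temperature]
\label{thm:escape}
There is $\bar\varepsilon\in(0,\frac14]$, depending only on the reward gaps, $K$ and $\eta$, such that on the sector $\{0<\varepsilon<\bar\varepsilon,\ \pi(1)\ge\varepsilon/K\}$,
\[
\dot\theta(a)-\dot\theta(j)\ge\frac{\Delta_{1j}}{2K}\,\varepsilon\quad\text{for all }a\ne j,
\qquad\text{and}\qquad
\dot\varepsilon\ge\frac{\Delta_{1j}}{4K}\,\varepsilon^2 .
\]
If $\pi_0$ lies in the sector and $\varepsilon_0:=1-\pi_0(j)$, the first exit time satisfies
\[
\tau_{\rm exit}\le\frac{4K}{\Delta_{1j}\,\varepsilon_0}\le\frac{4K}{\Delta_{1j}\,\varepsilon_0}\log\frac{\pi_0(j)}{\pi_0(1)} .
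\]
\end{theorem}

\paragraph{Proof sketch.}
On the sector, the term $\pi(1)\Delta_{1j}$ absorbs the $o(\varepsilon)$ error.
Every other arm then gains on arm $j$, and $1/\varepsilon$ falls at least at a constant speed.

\medskip
Theorem~\ref{thm:escape} contains Theorems~1--3 of \citet{meiosband2026}, whose sector constants are $\Delta_{1j}/(4K)$ for EG and $\Delta_{1j}/(8K)$ for DG, and whose escape bound is the logarithmic one, for EG.

\section{Global Convergence in Finite MDPs}
\label{sec:global}

We turn to the exponentiated step.
Two facts about a single step at a single state are enough.

\begin{lemma}[One step]
\label{lem:step}
For any $\alpha>0$ and any $g$ satisfying~\eqref{eq:gate}, the step~\eqref{eq:exp} has the following properties.
\begin{enumerate}
\item[(i)] Improvement: $\sum_a\pi'(a)U(a)\ge0$.
\item[(ii)] Reciprocal growth: if $U(a)\le0$, then
$\displaystyle\frac1{\pi'(a)}\ge\frac1{\pi(a)}+\frac\alpha2\,|U(a)|$.
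\end{enumerate}
\end{lemma}

\begin{theorem}[Global convergence at rate $O(1/t)$]
\label{thm:main}
In any finite MDP, run~\eqref{eq:exp} from any finite logits, with any temperature $\eta\in[0,\infty)$ and any step size $\alpha>0$.
Then $V_t:=V^{\pi_t}$ is non-decreasing at every state, and
\[
\limsup_{t\to\infty}\;t\,\|V^*-V_t\|_\infty\le\frac{2(K-1)}{\alpha(1-\gamma)} .
\]
Every sub-optimal action has probability $O(1/t)$.
If the optimal policy $\pi^*$ is unique, then $\pi_t\to\pi^*$.
\end{theorem}

\paragraph{Proof sketch.}
By (i) the values converge, and hence so do the advantages.
By (ii), an action with negative limiting advantage has probability $O(1/t)$.
Centering then gives $\limsup Z_t\le1$, so the probability of an action with positive limiting advantage would grow geometrically.
No such action can exist.
The limit is therefore optimal, and the $O(1/t)$ bound already obtained gives the rate.

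\medskip
Averaging over an initial distribution recovers Theorems~4--5 and Corollaries~1--2 of \citet{meiosband2026}, together with the finite-temperature versions in their Appendix~D.
Like theirs, the rate is asymptotic.
Section~\ref{sec:illustration} shows that the constant is attained in two-armed bandits with $0<\eta<\Delta$.

\begin{remark}[Comparison with the original proof]
The original argument combines an exact progress formula, a classification of subsequential limit policies under a reachability assumption, and lemmas on corner dominance.
The rate then takes a further argument, which uses uniqueness of the optimal policy and Cauchy--Schwarz to reach a quadratic recursion.
These steps are carried out for bandits and for MDPs, first with EG and then with DG.
Here only the sign of the progress is needed, and Lemma~\ref{lem:step}(ii) replaces the rest in all four cases.
\end{remark}

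\begin{remark}[The bad region has positive measure]
Avoiding corner dominance also closes a gap.
Lemma~4 of \citet{meiosband2026} asserts that under EG, $\dot\theta(1)>\dot\theta(j)$ almost everywhere near corner $j$.
But for $K=3$, $j=2$ and $\pi=(0,1-\varepsilon,\varepsilon)$, the EG drift has $\dot\theta(1)=0<(1-\varepsilon)\varepsilon^2\Delta_{23}=\dot\theta(2)$.
This drift is continuous in $\pi$, so the assertion fails on an open set of interior policies in every neighborhood of the corner.
\end{remark}

\paragraph{Extension to the gradient step.}
The statement of the bandit convergence theorem in \citet{meiosband2026} does not specify the update, and its proof draws on both~\eqref{eq:exp} and~\eqref{eq:grad}.
To cover either reading, Appendix~\ref{app:grad} shows that~\eqref{eq:grad} also converges in bandits.
Theorem~\ref{thm:main} does not depend on that appendix.

\section{Conclusion}

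The global guarantee for DG follows from the bounds $U/2\le g\le[U]_+$.
They make the reciprocal probability of each persistently bad action grow at least linearly, which identifies the limit and gives the rate.
Surprisal matters for the local theory, where it makes every fixed temperature agree with EG to first order at a corner.
We have not settled whether the gradient step~\eqref{eq:grad} converges in MDPs with several states.
The MDP theorems of \citet{meiosband2026} do not cover that update either, and by Section~\ref{sec:illustration} its rate cannot be $O(1/t)$ in general.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:expansion} (Logit-gap expansion)}

\begin{proof}
We have $|U(a)-\Delta_{aj}|\le\varepsilon$ for every $a$, and $\ell(a)\ge\log(1/\varepsilon)$ for $a\ne j$.
So as $\varepsilon\to0$, uniformly in the policy, $w(a)\to\mathbf 1\{\Delta_{aj}>0\}$ and $g(a)\to[\Delta_{aj}]_+$ for $a\ne j$.
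Also $|S|\le\sum_b\pi(b)|U(b)|\le2\varepsilon$.
Since $\pi(a)\le\varepsilon$ for $a\ne j$, it follows that
\[
\dot\theta(a)=\pi(a)\big(g(a)-S\big)=\pi(a)[\Delta_{aj}]_++o(\varepsilon).
\]
The $K$ drifts sum to zero, so $-\dot\theta(j)=\sum_{i\ne j}\dot\theta(i)$.
Adding this to $\dot\theta(a)$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:escape} (Corner escape)}

\begin{proof}
Choose $\bar\varepsilon\le\frac14$ so that the errors in Lemma~\ref{lem:expansion} are at most $\Delta_{1j}\varepsilon/(2K)$ in absolute value whenever $\varepsilon<\bar\varepsilon$.
On the sector the term $i=1$ is at least $\Delta_{1j}\varepsilon/K$, which proves the first bound.
Differentiating the softmax and using $\pi(j)\ge\frac12$,
\[
\dot\varepsilon=\pi(j)\sum_{a\ne j}\pi(a)\big(\dot\theta(a)-\dot\theta(j)\big)\ge\frac{\Delta_{1j}}{4K}\,\varepsilon^2 .
\]
Hence $0<1/\varepsilon(t)\le1/\varepsilon_0-\Delta_{1j}t/(4K)$ for $t<\tau_{\rm exit}$, which bounds $\tau_{\rm exit}$.
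Finally, $\pi_0(j)/\pi_0(1)\ge3$, so its logarithm exceeds $1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step} (One step)}
\label{app:step}

\begin{proof}
\textbf{(i)} By centering, $Z\sum_a\pi'(a)U(a)=\sum_a\pi(a)U(a)\big(e^{\alpha g(a)}-1\big)$.
Each term is non-negative, because $g(a)U(a)\ge0$ by~\eqref{eq:gate}.

\textbf{(ii)} Let $U(a)\le0$.
Using $g(a)\le0$ and $g(b)\ge U(b)/2$, and then centering,
\begin{equation}
\label{eq:push}
S-g(a)=\sum_{b\ne a}\pi(b)\big(g(b)-g(a)\big)\ge\frac12\sum_{b\ne a}\pi(b)U(b)=\frac12\,\pi(a)\,|U(a)| .
\end{equation}
Since $e^x\ge1+x$,
\[
\frac{\pi(a)}{\pi'(a)}=\sum_b\pi(b)\,e^{\alpha(g(b)-g(a))}\ge1+\alpha\big(S-g(a)\big)\ge1+\frac\alpha2\,\pi(a)\,|U(a)| .
\]
Divide by $\pi(a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Global convergence and rate)}
\label{app:main}

\begin{proof}
\textbf{The advantages converge.}
Lemma~\ref{lem:step}(i) and~\eqref{eq:pdl}, with $\pi=\pi_{t+1}$ and $v=V_t$, give $V_{t+1}\ge V_t$ at every state.
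Values lie in $[0,1/(1-\gamma)]$, so $V_t$ has a limit $V_\infty$.
Hence $U_t=U^{V_t}$ tends to $U_\infty:=U^{V_\infty}$.

\textbf{Actions with a negative limit decay as $1/t$.}
Suppose $U_\infty(s,a)<0$.
Then Lemma~\ref{lem:step}(ii) applies at all large $t$, and summing it gives $1/\pi_t(a|s)\ge\big(\frac\alpha2|U_\infty(s,a)|-o(1)\big)\,t$.
Therefore
\begin{equation}
\label{eq:decay}
\pi_t(a|s)\,|U_\infty(s,a)|\le\frac{2+o(1)}{\alpha t}.
\end{equation}

\textbf{No action has a positive limit.}
Fix a state.
By centering,
\[
\sum_a\pi_t(a)[U_t(a)]_+=\sum_a\pi_t(a)[-U_t(a)]_+\longrightarrow0,
\]
because for each $a$ either $[-U_t(a)]_+\to0$ or~\eqref{eq:decay} applies.
The advantages are bounded and $g_t\le[U_t]_+$, so $Z_t\le1+C\sum_a\pi_t(a)[U_t(a)]_+=1+o(1)$ for a constant $C$.
If some action had $U_\infty(a)>0$, then $g_t\ge U_t/2$ would give
\[
\liminf_{t\to\infty}\frac{\pi_{t+1}(a)}{\pi_t(a)}=\liminf_{t\to\infty}\frac{e^{\alpha g_t(a)}}{Z_t}\ge e^{\alpha U_\infty(a)/2}>1 .
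\]
This is impossible for a sequence in $(0,1]$.
Hence $U_\infty\le0$ everywhere.

\textbf{Conclusion.}
With $v=V_\infty$, identity~\eqref{eq:pdl} now gives $V^\pi\le V_\infty$ for every policy $\pi$.
As $V_\infty$ is a limit of policy values, $V_\infty=V^*$ and $U_\infty=U^*$.
Thus~\eqref{eq:decay} covers every sub-optimal action.
Each state has at most $K-1$ of these, since $\max_aU_t(s,a)\ge0$ for all $t$.
The same identity with $\pi=\pi_t$ gives
\[
\|V^*-V_t\|_\infty\le\frac1{1-\gamma}\max_s\sum_a\pi_t(a|s)\,|U^*(s,a)|\le\frac{2(K-1)+o(1)}{\alpha(1-\gamma)\,t}.
\]
It also shows that any policy avoiding sub-optimal actions is optimal.
So if $\pi^*$ is unique, each state has exactly one action that is not sub-optimal, and~\eqref{eq:decay} gives $\pi_t\to\pi^*$.
\end{proof}

\section{Global Convergence of the Gradient Step in Bandits}
\label{app:grad}

For the update~\eqref{eq:grad} we use the unnormalized reciprocals $e^{-\theta(a)}$.
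\citet[Appendix~A]{bengio2026} use the same coordinates for the ungated softmax flow.

\begin{proposition}[Gradient step in bandits]
In a $K$-armed bandit, for every $\eta\in[0,\infty)$ and $0<\alpha\le\Delta/8$, the update~\eqref{eq:grad} satisfies $\pi_t(1)\to1$ from any finite logits.
\end{proposition}

\begin{proof}
The update preserves the sum of the logits, which we take to be zero.
Then $W:=\sum_ae^{\theta(a)}\ge1$.
All the $g(a)$ lie in $[U(K),U(1)]$, an interval of length at most $1$, so $|S-g(a)|\le1$.
By~\eqref{eq:gate} and centering, $0\le S\le1$.
Fix an arm $b\ne1$.

\textbf{Arm 1 catches up with arm $b$.}
Suppose instead that $\pi_t(1)<\pi_t(b)$ for all $t$.
Then $\pi(1)<\frac12$, so $U(1)\ge\Delta/2$.
Arm~1 has both the larger advantage and the larger surprisal, so $g(b)\le w(1)[U(b)]_+$ and
\[
g(1)-g(b)\ge w(1)\min\{U(1),\Delta_{1b}\}\ge\Delta/4 .
\]
Put $u(a):=e^{-\theta(a)}$, so that $u(a)\pi(a)=1/W$.
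Since $x\le e^x-1\le x+x^2$ for $|x|\le1$,
\begin{equation}
\label{eq:u}
\frac\alpha W\big(S-g(a)\big)\le u'(a)-u(a)\le\frac\alpha W\big(S-g(a)+\alpha\big).
\end{equation}
The positive number $u(1)-u(b)$ thus falls by at least $\alpha\Delta/(8W)$ at each step, which forces $\sum_t1/W_t<\infty$.
By~\eqref{eq:u} every $u_t(a)$ is then bounded, so the logits are bounded below.
They sum to zero, so they are bounded above too.
Then $W_t$ is bounded, contradicting $\sum_t1/W_t<\infty$.

\textbf{Arm 1 stays ahead.}
Let $\pi(1)\ge\pi(b)$.
We claim that $\pi(1)g(1)\ge\pi(b)g(b)$.
This is clear if $\eta=0$, and follows from~\eqref{eq:gate} if $\pi(1)\ge2\pi(b)$.
Otherwise $\pi(1)<\frac23$.
Put $c:=U(1)/\eta$ and $h(p):=p/(1+p^c)$.
The derivative of $h$ has the sign of $1+p^c-cp^c$, which is positive on $(0,\frac23]$ because $c(2/3)^c\le1/(e\log\frac32)<1$.
Hence
\[
\pi(b)g(b)\le h(\pi(b))\,U(1)\le h(\pi(1))\,U(1)=\pi(1)g(1),
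\]
as claimed.
Now let $z:=\theta(1)-\theta(b)\ge0$.
Since $\pi(1)-\pi(b)\le1-e^{-z}\le z$, we get $z'\ge z-\alpha(\pi(1)-\pi(b))S\ge(1-\alpha)z\ge0$.

\textbf{The other arms vanish.}
Applying both steps to every $b\ne1$ shows that $\pi_t(1)\ge1/K$ for large $t$.
We argue by downward induction on $b=K,\dots,2$.
If $\pi_t(a)\to0$ for all $a>b$, then $U_t(b)\le-\Delta\pi_t(1)+\sum_{a>b}\pi_t(a)\le-\Delta/(2K)$ for large $t$.
For such $t$, inequality~\eqref{eq:push} gives
\[
\theta_{t+1}(b)\le\theta_t(b)-\frac{\alpha\Delta}{4K}\,\pi_t(b)^2 .
\]
So either $\sum_t\pi_t(b)^2<\infty$ or $\theta_t(b)\to-\infty$.
Since $\pi_t(b)\le e^{\theta_t(b)}$, both cases give $\pi_t(b)\to0$.
\end{proof}

\end{document}
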